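\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{\bfseries Functional regression with a self-adjoint Fr\'echet derivative: dimension-free rates and the trace-class threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonparametric regression is studied for a response and a regressor in an infinite-dimensional Hilbert space. The Fr\'echet derivative of the regression operator is assumed to be continuous, self-adjoint, and subject to a spectral bound at every point of the space. Its eigenfunctions are unknown and may change from point to point. For independent data, only the fourth moment of the regressor and the conditional error variance are bounded. A unit bound on the Schatten $p$-norm of the derivative then gives a minimax squared risk of order $1/\log n$ if $p=1$, and of order $(\log n)^{-1/p}$, up to a power of $\log\log n$, if $p<1$. If $p>1$, the minimax risk does not tend to zero. A derivative of bounded trace norm and rank at most $r$ gives a polynomial rate, with exponent of order $1/r$. Without self-adjointness, uniform consistency fails even for rank one. The upper bounds extend to extrinsic prediction of curves in a compact Riemannian manifold from polynomially $\beta$-mixing data, when the curves, log-mapped along a known base curve, follow the same model.
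\end{abstract}

\subsection*{Highlights}
\begin{itemize}
\item Spectral decay of a self-adjoint trace-class derivative, holding on the whole space, reduces the dimension of functional regression, although no fixed subspace is singled out.
\item For self-adjoint derivatives, the trace class is the exact threshold in the Schatten scale for consistency uniformly over regressor laws with bounded fourth moment.
\end{itemize}

\section{Introduction}

Predicting one curve from another is a basic task in the analysis of geophysical records. The direction of the geomagnetic field along a satellite pass is a curve on the sphere, and so is the ground track from which it is predicted. After the logarithm map is applied along a base curve, both become elements of a Hilbert space $\HH$. The problem is then to estimate a nonlinear regression operator $m:\HH\to\HH$.

Ruiz-Medina and Torres-Signes \cite{RT} build a local linear predictor for this problem, assuming that the Fr\'echet derivative of $m$ is compact and self-adjoint. They interpret compactness as a local damping of all but a few directions. They regard symmetry as dispensable, because the singular value decomposition is available without it. No risk bound in terms of the sample size is given. This leaves a basic question: if few directions matter at each point, but they are unknown and vary with the point, is $m$ any easier to estimate?

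Known results are driven by smoothness and by the law of the regressor. Local linear estimators are analyzed through small ball probabilities \cite{BEM,FN}, and lower bounds that are slower than any power of $n$ appear in \cite{Mas,Meister}. For Lipschitz and H\"older operators under product laws, polynomial rates are impossible \cite{AMP}; see \cite{Liu} for sharp Lipschitz rates. Polynomial rates are obtained in \cite{JKMP,HWZ} from infinite smoothness, combined with decay along a fixed system of coordinates. We know of no earlier rate for $C^1$ operators that uses only the eigenvalues of the derivative. The question also arises outside functional data analysis: trained image denoisers have been observed to have nearly symmetric Jacobians, with decaying eigenvalues and input-dependent eigenvectors \cite{KGSM}.

We answer it for spectral bounds that hold on all of $\HH$, and the answer depends on symmetry. Without symmetry, a derivative of rank one does not allow consistency uniformly over regressor laws, even over those supported in the unit ball. With symmetry, a bound on the trace norm suffices, under moment conditions alone. Faster spectral decay gives faster rates, which become polynomial at finite rank. No Schatten norm weaker than the trace norm suffices. Theorem \ref{main} states these results.

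Symmetry makes $m$ the gradient of a scalar potential. The trace bound lets us add white noise to the argument of that potential, as in Gross's potential theory \cite{Gross}. The regressor can therefore be replaced by a combination of finitely many Gaussian vectors. The main step is a maximum principle, which shows that two potentials agreeing on the \emph{sparse} combinations nearly agree on all the relevant ones. Its proof uses the Alexandrov--Bakelman--Pucci method \cite{CC}. Related ideas are the rigidity of functions with degenerate Hessian \cite{HN}, rounding along the faces of a polytope \cite{BF}, and the determination of low-sensitivity Boolean functions by their values on a small Hamming ball \cite{GNSTW}.

The paper is organized as follows. Section \ref{s2} gives the assumptions and the main result. Section \ref{s3} introduces an explicit local predictor for the trace class. Section \ref{s4} proves the maximum principle and an entropy bound, and Section \ref{s5} derives an adaptive predictor from them. Lower bounds are proved in Section \ref{s6}. Section \ref{s7} treats time-correlated curves in manifolds, and Section \ref{s8} contains final comments. Appendix \ref{app} covers a common unknown system of eigenfunctions.

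\section{Background and assumptions}\label{s2}

Let $\HH$ be a real, separable, infinite-dimensional Hilbert space. The singular values of a compact operator $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, and $\|A\|_{S_p}=(\sum_j s_j(A)^p)^{1/p}$ for $0<p<\infty$. The unmarked norm $\|\cdot\|$ is the Hilbert norm of a vector or the operator norm of an operator.

\subsection{Assumptions}
\begin{itemize}
\item[(i)] The data $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, where
\[
Y=m(X)+\varepsilon,\quad \E[\varepsilon\mid X]=0,\quad \E[\|\varepsilon\|^2\mid X]\le1,\quad \E\|X\|^4\le 1.
\]
\item[(ii)] The map $m$ is continuously Fr\'echet differentiable on $\HH$, and $\|m(0)\|\le1$.
\item[(iii)] For every $x\in\HH$, the derivative $Dm(x)$ is compact and self-adjoint.
\item[(iv)] For a given $a\ge0$ and every $k\ge1$, some subspace $V_k$ of dimension $k$ satisfies $\E\,\mathrm{dist}(X,V_k)^2\le k^{-a}$.
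\end{itemize}
Condition (iv) is no restriction when $a=0$. For $m$ satisfying (ii)--(iii), put
\[
\tau_k(m)=\sup_{x\in\HH}\sum_{j>k}s_j(Dm(x)),\qquad k\ge0.
\]
We consider four classes of operators.
\begin{itemize}
\item $\cS_p$: the maps satisfying (ii)--(iii) and $\sup_x\|Dm(x)\|_{S_p}\le1$.
\item $\cS^{\exp}$: the maps in $\cS_1$ with $\tau_k(m)\le e^{-k}$ for all $k$.
\item $\cS^{(r)}$: the maps in $\cS_1$ whose derivative has rank at most $r$ everywhere.
\item $\mathcal U$: the maps satisfying (ii) whose derivative, not necessarily self-adjoint, has rank and norm at most one everywhere.
\end{itemize}

\begin{remark}
For any probability measure $\Pi$ on the unit ball, the posterior mean, or softmax, map
\[
m(x)=\int\theta\, e^{\langle x,\theta\rangle}\,\Pi(d\theta)\Big/\int e^{\langle x,\theta\rangle}\,\Pi(d\theta)
\]
belongs to $\cS_1$, since $Dm(x)$ is the covariance operator of a law on the unit ball. Also, $\cS^{(r)}$ is not a model with $r$ fixed indices. Suppose that the functions $\psi_l$ on $\mathbb R^2$ have disjoint supports in their first variable. The Hessian of a finite sum $\sum_l\psi_l(\langle x,u_0\rangle,\langle x,u_l\rangle)$ then has rank at most two, however many directions $u_l$ occur.
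\end{remark}

\subsection{Main result}
For a class $\mathcal C$, define
\[
R_n(\mathcal C,a)=\inf_{\widehat m}\ \sup\ \E\|\widehat m(X)-m(X)\|^2 .
\]
Here $X$ is independent of the data, and the supremum is over all laws satisfying (i) and (iv) with $m\in\mathcal C$.

\begin{theorem}\label{main}
Let $a\ge0$. The following bounds hold for all large $n$, with positive constants $c,C$ depending only on $a,p,r$.
\begin{itemize}
\item[(a)] If $0<p\le1$, then
\[
c\,(\log n)^{-a-1/p}\le R_n(\cS_p,a)\le C\Big(\frac{\log n}{\log\log n}\Big)^{-a-1/p}.
\]
Moreover, $R_n(\cS_1,0)\le C/\log n$.
\item[(b)] If $p>1$, then $R_n(\cS_p,0)\ge c$.
\item[(c)] $e^{-C\sqrt{\log n}}\le R_n(\cS^{\exp},a)\le e^{-c\sqrt{\log n}}$.
\item[(d)] If $r\ge2$, then $c\,n^{-2/r}\le R_n(\cS^{(r)},a)\le C\,n^{-1/(400r)}$.
\item[(e)] $R_n(\mathcal U,a)\ge c\,(\log n)^{-a}$. In particular, $R_n(\mathcal U,0)\ge c$.
\end{itemize}
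\end{theorem}

The proof is completed in Section \ref{s6}. In Sections \ref{s3}--\ref{s5} the constants $c,C$ are absolute, and three standard facts are used.

First, let $m$ satisfy (ii)--(iii), and let $P_V$ be the orthogonal projection onto a finite-dimensional subspace $V$. The field $P_Vm$ on $V$ has a symmetric derivative, so it is the gradient of some $F\in C^2(V)$ with $F(0)=0$. We call $F$ the \emph{potential of $m$ on $V$}. Its Hessian is a compression of $Dm$, and hence $s_j(D^2F(x))\le s_j(Dm(x))$.

Second, an \emph{isonormal process} is given by $W(y)=\sum_j\gamma_j\langle y,e_j\rangle$, where $(e_j)$ is an orthonormal basis and the $\gamma_j$ are independent standard normal variables. On a finite-dimensional $V$, one has $W(y)=\langle g,y\rangle$ for a standard Gaussian vector $g$ in $V$.

Third, for such a $g$, a locally Lipschitz $f$ and $q\ge2$,
\begin{equation}\label{pisier}
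\|f(g)-\E f(g)\|_{L^q}\le C\sqrt q\,\|\nabla f(g)\|_{L^q}.
\end{equation}
This is the Maurey--Pisier inequality \cite{Pisier}. For $q=2$ the factor may be taken equal to one, by the Gaussian Poincar\'e inequality.

\section{Local prediction from a random partition}\label{s3}

A standard Gaussian vector in $V$ has length about $\sqrt{\dim V}$. Nevertheless, it perturbs a potential with trace-class Hessian no more than a unit vector would.

\begin{lemma}\label{noise}
Let $F\in C^2(V)$ satisfy $\|D^2F\|_{S_1}\le1$ everywhere. For $x\in V$, $t\ge0$ and $q\ge2$,
\begin{align*}
\|\nabla F(x+tg)-\nabla F(x)\|_{L^q}&\le C\sqrt q\,t,\\
\|F(x+tg)-F(x)-t\langle\nabla F(x),g\rangle\|_{L^q}&\le Cq\,t^2 .
\end{align*}
\end{lemma}

\begin{proof}
Put $\phi(x)=\E F(x+tg)-F(x)$. Since $|\Delta F|\le1$, It\^o's formula gives $|\phi|\le t^2/2$. The gradient of $\phi$ is $2$-Lipschitz, so a Taylor expansion with a step of length $t$ gives $\|\nabla\phi\|\le2t$. The Poincar\'e inequality, summed over coordinates, bounds the total variance of $\nabla F(x+tg)$ by $t^2\sup\|D^2F\|_{S_2}^2\le t^2$. Hence $\|\nabla F(x+tg)-\nabla F(x)\|$ has mean at most $3t$. It is $t$-Lipschitz in $g$, so (\ref{pisier}) gives the first bound.

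The remainder in the second bound has mean $\phi(x)$, and its gradient in $g$ is $t(\nabla F(x+tg)-\nabla F(x))$. Apply (\ref{pisier}) again.
\end{proof}

\begin{lemma}\label{features}
Let $F$ be as in Lemma \ref{noise}. Let $x=\|x\|e$, with $\|e\|=1$ and $\|x\|\le\rho$. Take independent standard Gaussian vectors $g_1,\dots,g_N$ in $V$, and independent uniform variables $U_1,\dots,U_N$ on $[0,1]$. Put $\xi_l=\langle g_l,e\rangle$. Suppose that $\alpha_l=\alpha(\xi_l,U_l)$ satisfies $|\alpha_l|\le\rho(1+|\xi_l|)$ and $\E[\alpha_l\xi_l]=\|x\|$. Then $Z=N^{-1}\sum_l\alpha_lg_l$ satisfies
\[
\|\nabla F(Z)-\nabla F(x)\|_{L^2}\le\frac{C\rho}{\sqrt N},\qquad
\|F(Z)-F(x)\|_{L^2}\le\frac{C\rho\,(\rho+\|\nabla F(x)\|)}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
Let $t=N^{-1}(\sum_l\alpha_l^2)^{1/2}$. Given the $\xi_l$ and $U_l$, the component of $Z$ in $e^\perp$ is $t$ times a standard Gaussian vector. Completing that vector with an independent coordinate along $e$, we may write
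\[
Z=x+tg+ue,\qquad u=\frac1N\sum_l\alpha_l\xi_l-\|x\|-t\langle g,e\rangle,
\]
with $g$ standard Gaussian and independent of $t$. Both $t$ and $u$ have $L^4$ norm at most $C\rho/\sqrt N$. Furthermore,
\[
\|\nabla F(Z)-\nabla F(x+tg)\|\le|u|,\qquad |F(Z)-F(x+tg)|\le|u|\,\|\nabla F(x+tg)\|+u^2 .
\]
Now apply Lemma \ref{noise} conditionally on $t$.
\end{proof}

Let $W_1,\dots,W_N$ be independent isonormal processes. Let $\rho(x)$ be the least power of two that is at least $\max(1,\|x\|)$. As in locality-sensitive hashing \cite{DIIM}, give $x$ the code
\[
(\rho(x),\sigma_1(x),\dots,\sigma_N(x)),\qquad \sigma_l(x)=\lfloor W_l(x)/\rho(x)+U_l\rfloor .
\]
Define $\widetilde m(x)$ as the average of the $Y_i$ for which $X_i$ has the same code as $x$, and as zero if there are none.

\begin{proposition}\label{hash}
Assume (i) with $m\in\cS_1$. If $N=\lceil c_1\log n\rceil$ for a small absolute constant $c_1>0$, then $\E\|\widetilde m(X)-m(X)\|^2\le C/\log n$ for $n\ge2$.
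\end{proposition}

\begin{proof}
Write $X_0=X$. Let $F$ be the potential of $m$ on the span of the $X_i$ and $m(X_i)$, $0\le i\le n$, and let $g_l$ represent $W_l$ on that span. The vector $Z_i=N^{-1}\rho(X_i)\sum_l\sigma_l(X_i)g_l$ depends on $i$ only through the code of $X_i$. Since $\E\lfloor y+U_l\rfloor=y$, Lemma \ref{features} applies conditionally on the regressors. It shows that $d_i=\|\nabla F(Z_i)-m(X_i)\|^2$ has mean at most $C/N$.

Let $I$ be the set of indices $i\ge1$ that share the code of $X_0$. If $I\ne\emptyset$, the conditional squared bias is at most $2d_0+2|I|^{-1}\sum_{i\in I}d_i$. By exchangeability, its expectation is at most $4\E d_0$. The conditional variance is at most $2/(1+|I|)$. The event $I=\emptyset$ contributes at most $C\,P(I=\emptyset)^{1/2}$, because $\|m(X)\|\le1+\|X\|$.

It remains to show that $\E(1+|I|)^{-1}\le Cn^{-c}$. By exchangeability, this expectation is the expected number of distinct codes divided by $n+1$. Except with probability $e^{-cN}+16n^{-4}$, a code satisfies $\rho\le n$ and $\sum_l\sigma_l^2\le10N$. There are at most $C^N(1+\log_2n)$ such codes. The claim follows when $c_1$ is small.
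\end{proof}

Averaging $\widetilde m$ over the auxiliary randomness does not increase its risk.

\section{A maximum principle and the entropy of potentials}\label{s4}

The partition above has exponentially many cells in $N$, so it cannot use many more than $\log n$ Gaussian vectors. Spectral decay allows many more, because only sparse combinations of them need to be examined.

Fix $n\ge2$, $k\ge1$, $\tau\in(0,1]$ and a Euclidean space $V$ with $\dim V\le n$. Let $\mathcal F_{k,\tau}$ be the set of $F\in C^2(V)$ such that $F(0)=0$, $\|\nabla F(0)\|\le1$ and, everywhere on $V$,
\[
\|D^2F\|_{S_1}\le1,\qquad\sum_{j>k}s_j(D^2F)\le\tau .
\]
Put
\begin{equation}\label{delta}
\delta=\delta(n,k,\tau)=\frac{\tau}{k}\Big(1+\frac{\log n}{k^2}\Big)+k\,n^{-1/(400k)},\qquad N=\lfloor n^{1/(200k)}\rfloor .
\end{equation}
Then $N^{-1/2}\le2\delta$. Let $G:\mathbb R^N\to V$ have independent standard Gaussian columns, and define
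\begin{align*}
K&=\{w\in\mathbb R^N:\ \|w\|_1\le2,\ \|w\|_\infty\le1/k\},\\
\Sigma&=\{w\in K:\ w\text{ has at most }10k+1\text{ nonzero coordinates}\}.
\end{align*}
Note that $\|w\|^2\le2/k$ on $K$. Below, $N_0$ is a large absolute constant.

\begin{lemma}\label{maxp}
Suppose that $N\ge N_0k^2$. To each $F\in\mathcal F_{k,\tau}$ one can attach an event $\Omega_F$, determined by $G$ and of probability at least $1-8/N$, with the following property. For all $F,F'\in\mathcal F_{k,\tau}$, on $\Omega_F\cap\Omega_{F'}$,
\[
\max_{w\in K}|F(Gw)-F'(Gw)|\le\max_{w\in\Sigma}|F(Gw)-F'(Gw)|+C\delta .
\]
\end{lemma}

Each event involves a single function. For this reason no union bound over pairs will be needed.

\begin{proof}
\emph{Step 1: cells.} Partition $K$ by recording whether $\|w\|_1=2$, and in which of the five sets
\[
\{-1/k\},\quad(-1/k,0),\quad\{0\},\quad(0,1/k),\quad\{1/k\}
\]
each coordinate lies. Every cell $\Gamma$ is a relatively open convex subset of an affine space. Denote the direction of that space by $T_\Gamma$.

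In a cell of dimension $j$, at most $j+1$ coordinates lie in the open intervals, and at most $2k$ equal $\pm1/k$. Thus the cells of dimension $j\le8k$ are contained in $\Sigma$. There are at most $2(5N)^{j+2k+1}$ cells of dimension $j$, and each has $j$-dimensional volume at most $3^j$. Hence
\begin{equation}\label{count}
\sum_{\dim\Gamma=j}(2N)^j\,\mathrm{v\mskip0mu ol}(\Gamma)\le N^{3j},\qquad j>8k .
\end{equation}

\emph{Step 2: the event $\Omega_F$.} Put $\kappa=16(\tau/k)(k+300\log N)$, so that $\kappa/k\le24\delta$. Let $w\in\Gamma$, with $j=\dim\Gamma>8k$. Apart from at most one point of $\Gamma$, which does not affect the integrals below, the space $T_w=T_\Gamma\cap w^\perp$ has dimension $j-1$. Let $A_F(w)$ be the compression of $G^{\mathsf T}D^2F(Gw)G$ to $T_w$. Call $w$ \emph{exceptional for $F$} if at least $(j-1)/2$ singular values of $A_F(w)$ are greater than or equal to $\kappa$.

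For fixed $w$, the restriction of $G$ to $T_w$ is independent of $Gw$. Conditionally on $Gw$, therefore,
\[
A_F(w)=\sum_i\pm s_i\,z_i\otimes z_i,\qquad s_i=s_i(D^2F(Gw)),
\]
where the $z_i$ are independent standard Gaussian vectors in $T_w$. Since $\sum_i s_i\le1$, the $L^{4j}$ norm of $1+\|A_F(w)\|$ is at most $Cj\le CN$.

The first $2k$ terms of the sum have total rank at most $2k\le(j-1)/4$. If $w$ is exceptional, the remaining sum has at least $(j-1)/4$ singular values of size at least $\kappa$. Taking its trace norm gives
\[
\sum_{i>2k}s_i\|z_i\|^2\ge(j-1)\kappa/4 .
\]
Here $s_i\le\tau/k$ for $i>2k$, and $\sum_{i>2k}s_i\le\tau$. With $\lambda=k/(4\tau)$, it follows that
\[
\E\Big[\exp\Big(\lambda\sum_{i>2k}s_i\|z_i\|^2\Big)\,\Big|\,Gw\Big]=\prod_{i>2k}(1-2\lambda s_i)^{-(j-1)/2}\le e^{(j-1)k/2}.
\]
By Markov's inequality, $w$ is exceptional with probability at most $N^{-300(j-1)}$. Consequently,
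\[
\Theta_F(w)=N^{60j}\,\mathbf 1\{w\text{ is exceptional for }F\}+N^{-60j}(1+\|A_F(w)\|)^{2j}
\]
has $L^2$ norm at most $2N^{-57j}$. Define
\[
J_F=\|G\|^2\sum_{j>8k}\ \sum_{\dim\Gamma=j}(2N)^j\int_\Gamma\Theta_F(w)\,dw,\qquad\Omega_F=\{J_F\le1/8\}.
\]
The $L^2$ norm of $\|G\|^2$ is at most $2Nn$, and $n\le N^{400k}\le N^{50j}$. By Cauchy--Schwarz and (\ref{count}),
\[
\E J_F\le4N\sum_{j>8k}N^{-4j}\le1/N .
\]
Thus $P(\Omega_F)\ge1-8/N$.

\emph{Step 3: locating a maximum.} Fix $G$ in $\Omega_F\cap\Omega_{F'}$, and put
\[
\Phi(w)=F(Gw)-F'(Gw)+\kappa\|w\|^2 .
\]
Draw $\zeta$ from the centered Gaussian law with covariance $N^{-2}I_N$, and maximize $\Phi(w)+\langle\zeta,w\rangle$ over $K$.

Suppose that a maximizer $w$ lies in a cell $\Gamma$ of dimension $j>8k$. Then $P_{T_\Gamma}\zeta=-P_{T_\Gamma}\nabla\Phi(w)$, and the compression $H(w)$ of $-D^2\Phi(w)$ to $T_\Gamma$ is positive semidefinite. The density of $P_{T_\Gamma}\zeta$ is at most $N^j$, and $\nabla\Phi$ is $C^1$. The area formula gives
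\begin{equation}\label{area}
P_\zeta(\Gamma\text{ contains a maximizer})\le N^j\int_{\Gamma\cap\{H\ge0\}}\det H(w)\,dw .
\end{equation}

Where $H(w)\ge0$, we have $A_{F'}(w)-A_F(w)\ge2\kappa I$. This forces $w$ to be exceptional for $F$ or for $F'$. Otherwise, each of the two quadratic forms would have absolute value less than $\kappa$ on the unit sphere of a subspace of $T_w$ of dimension greater than $(j-1)/2$. The two subspaces would share a unit vector, which is a contradiction.

Put $\vartheta=1+\max(\|A_F(w)\|,\|A_{F'}(w)\|)$. Where $H(w)\ge0$, its norm is at most $2\|G\|^2$, and its compression to $T_w$ has norm at most $2\vartheta$. Fischer's determinant inequality gives $\det H(w)\le2^j\|G\|^2\vartheta^j$. Since $w$ is exceptional for one of the two functions,
\[
\vartheta^j\le N^{60j}+N^{-60j}\vartheta^{2j}\le\Theta_F(w)+\Theta_{F'}(w).
\]
The sum of (\ref{area}) over all cells of dimension greater than $8k$ is therefore at most $J_F+J_{F'}\le1/4$.

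Also, $P(\|\zeta\|>2N^{-1/2})\le1/4$. Hence some $\zeta$ with $\|\zeta\|\le2N^{-1/2}$ has a maximizer $w^*\in\Sigma$. For every $w\in K$,
\[
F(Gw)-F'(Gw)\le F(Gw^*)-F'(Gw^*)+2\kappa/k+6N^{-1/2}.
\]
Interchanging $F$ and $F'$ completes the proof.
\end{proof}

\begin{proposition}\label{entropy}
For every probability measure $Q$ on the unit ball of $V$, the class $\mathcal F_{k,\tau}$ has a cover in $L^2(Q)$ of radius $C\delta(n,k,\tau)$ with at most $e^{\sqrt n}$ elements.
\end{proposition}

\begin{proof}
On the unit ball $|F|\le3/2$. If $N<N_0k^2$, then $\delta$ is bounded below by an absolute constant, and the zero function is a cover. Assume now that $N\ge N_0k^2$, and fix $F\in\mathcal F_{k,\tau}$.

\emph{Step 1: from the ball to $K$.} For $\|x\|\le1$, put $w_x=G^{\mathsf T}x/N$. This vector has the law of $\|x\|\xi/N$, with $\xi$ standard Gaussian in $\mathbb R^N$. Therefore
\[
P(w_x\notin K)\le P(\|\xi\|^2>4N)+N\,P(|\xi_1|>N/k)\le C/N .
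\]
Together with Lemma \ref{features}, applied to $\alpha_l=\langle g_l,x\rangle$, this gives
\begin{equation}\label{e1}
\E\,Q\{x:w_x\notin K\}\le\frac CN,\qquad\E\int|F(Gw_x)-F(x)|^2\,Q(dx)\le\frac CN .
\end{equation}

\emph{Step 2: from $\Sigma$ to a finite set.} We claim that, for $\|w\|,\|w'\|\le2$ and $q\ge2$,
\begin{equation}\label{holder}
\|F(Gw)-F(Gw')\|_{L^q}\le Cq\,\|w-w'\|^{1/2}.
\end{equation}
If $w-w'\perp w'$, then $G(w-w')$ is independent of $Gw'$. Lemma \ref{noise} gives first $\|\nabla F(Gw')\|_{L^q}\le C\sqrt q$, and then the bound $Cq\|w-w'\|$ for the increment. If $\|w\|=\|w'\|$, compare both points with their midpoint, which is orthogonal to $w-w'$. The same bound results.

In general, suppose that $\|w'\|\le\|w\|$. Add an independent column to $G$, and append the coordinate $(\|w\|^2-\|w'\|^2)^{1/2}$ to $w'$. The new point differs from $w'$ by an orthogonal increment of length at most $2\|w-w'\|^{1/2}$, and it has the same norm as $w$. This proves (\ref{holder}).

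Put $b=10k+1\le\sqrt N$. For $l\ge0$, the set $\Sigma$ contains a $2^{-l}$-net $\Sigma_l$ with at most $(5N2^l)^b$ points. Let $\pi_l$ be a nearest-point map onto it. There are at most $(10N2^l)^{2b}$ pairs $(\pi_lw,\pi_{l+1}w)$. By (\ref{holder}) with $q=8b$,
\[
\E\max_{w\in\Sigma}|F(G\pi_{l+1}w)-F(G\pi_lw)|\le C(N2^l)^{1/4}\,b\,2^{-l/2}\le CN^{3/4}2^{-l/4}.
\]
Choose $L$ with $N^5\le2^L<2N^5$, so that $|\Sigma_L|\le N^{7b}\le N^{77k}$. Summing over $l\ge L$, and also using (\ref{holder}) with $w'=0$, we obtain
\begin{equation}\label{e2}
\E\sup_{w\in\Sigma}|F(Gw)-F(G\pi_Lw)|\le\frac C{\sqrt N},\qquad\E\max_{w\in\Sigma_L}|F(Gw)|\le CN^2 .
\end{equation}

\emph{Step 3: counting.} Call $G$ \emph{good for $F$} if $\Omega_F$ holds and each of the four random quantities in (\ref{e1}) and (\ref{e2}) is at most ten times the stated bound on its mean. This has probability at least $1/2$.

Suppose that $G$ is good for both $F$ and $F'$. Suppose also that $F(Gw)$ and $F'(Gw)$, rounded to multiples of $1/N$, agree for all $w\in\Sigma_L$. The two functions of $w$ then differ by at most $CN^{-1/2}$ on $\Sigma$, and so by at most $C\delta$ on $K$, by Lemma \ref{maxp}. Using the quantities in (\ref{e1}), and the bound $|F(x)-F'(x)|\le3$ where $w_x\notin K$, we get
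\[
\|F-F'\|_{L^2(Q)}\le C_1\delta
\]
for an absolute constant $C_1$.

Let $\mathcal P\subset\mathcal F_{k,\tau}$ be finite, with pairwise distances greater than $C_1\delta$. By averaging, some $G$ is good for at least half of the members of $\mathcal P$. These members have distinct vectors of rounded values on $\Sigma_L$. Therefore
\[
|\mathcal P|\le2\,(CN^3)^{N^{77k}}\le\exp(N^{100k})\le e^{\sqrt n}.
\]
A maximal family of this kind is the required cover.
\end{proof}

\section{Adaptive prediction for Hilbert-valued response and regressors}\label{s5}

Proposition \ref{entropy} concerns potentials. The operators themselves have no finite cover of small radius, because the constant maps already fill a ball of $\HH$. We avoid this difficulty by predicting the scalar $W(Y)$ for an isonormal process $W$, and then recovering a vector from that prediction.

For $m\in\cS_1$ and a probability measure $Q$ on $\HH$, put $M=\lfloor n^{1/8}\rfloor$ and
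\begin{align*}
\delta_n(m)&=\min\Big\{1,\ \min_{k\ge1}\Big[\frac{\tau_k(m)}{k}\Big(1+\frac{\log n}{k^2}\Big)+k\,n^{-1/(400k)}\Big]\Big\},\\
e_n(Q)&=\inf_{z_1,\dots,z_M\in\HH}\int\min_{l\le M}\|x-z_l\|^2\,Q(dx).
\end{align*}
The second quantity is a quantization error. Under (i), $e_n(P_X)\le1$.

\begin{lemma}\label{net}
Let $n\ge2$, and let $Q$ be the empirical measure of at most $n$ points of $\HH$. There is a set $\mathcal N$ of real functions on its support, bounded by $B=n^{1/32}$ and with $\log|\mathcal N|\le Cn^{3/4}$, such that every $m\in\cS_1$ satisfies
\[
\E\min_{f\in\mathcal N}\|f-W(m(\cdot))\|^2_{L^2(Q)}\le C\delta_n(m)\,e_n(Q)+Cn^{-1/16}\int(1+\|x\|^4)\,Q(dx).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: points in the unit ball, and $m(0)=0$.} Consider each $k\le n$ and each $\tau\in\{1,2^{-1},\dots,2^{-n}\}$ with $\delta=\delta(n,k,\tau)\le1$. Take the cover given by Proposition \ref{entropy} on the span of the points, and form all functions $(F_1-F_2)/\sqrt\delta$ with $F_1,F_2$ in it. Let $\mathcal N_0$ be the union of these sets, together with the zero function. Then $\log|\mathcal N_0|\le C\sqrt n$. We claim that
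\begin{equation}\label{unit}
\E\min_{f\in\mathcal N_0}\|f-W(m(\cdot))\|^2_{L^2(Q)}\le C\delta_n(m).
\end{equation}

The zero function proves this unless $\delta_n(m)$ is below a small absolute constant. In that case, one of the pairs above has $\tau\ge\tau_k(m)$ and $\delta\le C\delta_n(m)$. Put $h=\sqrt\delta$. Let $F$ be the potential of $m$ on the span of the points and their images under $m$, and let $g$ represent $W$ there. Set
\[
F_g(x)=F(x+hg)-F(hg).
\]
By Lemma \ref{noise}, applied at $x$ and at $0$, each support point $x$ satisfies
\[
\E\,\big|h^{-1}(F_g(x)-F(x))-W(m(x))\big|^2\le Ch^2 .
\]
If $\|\nabla F(hg)\|\le1$, both $F$ and $F_g$ restrict to members of $\mathcal F_{k,\tau}$ on the span of the points. Then $h^{-1}(F_g-F)$ is within $C\delta/h=Ch$ of $\mathcal N_0$. The opposite event has probability at most $Ch^4$, by Lemma \ref{noise} with $q=4$. Using $f=0$ on that event costs at most $Ch^2$, by Cauchy--Schwarz. This proves (\ref{unit}).

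\emph{Step 2: the general case.} Give the value zero to points with $\|x\|>n$. The mean squared error at such a point is $\|m(x)\|^2\le4n^{-2}\|x\|^4$.

Choose $M$ centers that attain $e_n(Q)$ up to $1/n$, and project them onto the ball of radius $n$. This does not increase their distances to the remaining points. Group those points by their nearest center $z$, and by the least $\rho\in\{2^l/n:l\ge0\}$ with $\|x-z\|\le\rho$. There are at most $CM\log n$ groups, and $\rho^2\le4\|x-z\|^2+n^{-2}$. On a group,
\[
m(x)=m(z)+\rho\,m_{z,\rho}\Big(\frac{x-z}\rho\Big),\qquad m_{z,\rho}(y)=\frac{m(z+\rho y)-m(z)}{\rho}.
\]
The map $m_{z,\rho}$ lies in $\cS_1$, vanishes at zero, and has the same $\tau_k$ as $m$. Apply Step 1 to it. Approximate $W(m(z))$ by a multiple of $1/n$ in $[-n^3,n^3]$; since $\|m(z)\|\le n+1$, the mean squared error is at most $C/n^2$.

Combining the choices for all groups gives a set whose logarithmic size is at most $CM\sqrt n\log n\le Cn^{3/4}$. Finally, truncate every function to $[-B,B]$. This at most doubles the squared error and adds
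\[
2B^{-2}\,\E W(m(x))^4\le Cn^{-1/16}(1+\|x\|^4).\qedhere
\]
\end{proof}

We now define the predictor. To ensure measurability, fix a Borel map $\pi$ from $\HH$ onto a countable subset, with $\|\pi x-x\|\le1/n$. For each empirical measure of at most $n$ points of that subset, fix an ordered set as in Lemma \ref{net}. Let $\nu=\lfloor n/2\rfloor$. Given $x$, let $\mathcal N$ be the set attached to $\pi X_1,\dots,\pi X_{2\nu-1},\pi x$, with its functions composed with $\pi$. For $W$ independent of the data, let $\widehat f$ be the first minimizer in $\mathcal N$ of
\[
\sum_{i\le\nu}\big(f(X_i)-W(Y_i)\big)^2 .
\]
Define $\widehat m(x)\in\HH$ by the Riesz representation
\begin{equation}\label{pred}
\langle\widehat m(x),y\rangle=\E_W\big[\widehat f(x)\,W(y)\big],\qquad y\in\HH .
\end{equation}
This construction uses neither the sequence $\tau_k(m)$ nor the law of $X$.

\begin{theorem}\label{upper}
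Under (i), for every $m\in\cS_1$ and $n\ge2$, the predictor (\ref{pred}) satisfies
\[
\E\|\widehat m(X)-m(X)\|^2\le C\,\delta_n(m)\,e_n(P_X)+Cn^{-1/16},
\]
with an absolute constant $C$.
\end{theorem}

\begin{proof}
Only the first $2\nu-1$ observations are used, so we may denote the new pair by $(X_{2\nu},Y_{2\nu})$. Let $L_1(f)$ and $L_2(f)$ be the averages of $f(X_i)^2-2f(X_i)W(Y_i)$ over $i\le\nu$ and over $\nu<i\le2\nu$, respectively. Then $\widehat f$ minimizes $L_1$.

Swapping observations $i$ and $i+\nu$ changes neither the joint law nor $\mathcal N$. Make these swaps independently at random. The maximal inequality for finitely many Rademacher sums gives
\[
\E\max_{f\in\mathcal N}|L_1(f)-L_2(f)|\le\frac{Cn^{3/8}}{\nu}\,\E\Big[\sum_{i\le2\nu}(B^2+2B|W(Y_i)|)^2\Big]^{1/2}\le Cn^{-1/16}.
\]
Let $f^*\in\mathcal N$ minimize $\sum_{i\le2\nu}(f(X_i)-W(m(X_i)))^2$. It follows that
\[
\E L_2(\widehat f)\le\E L_2(f^*)+Cn^{-1/16}.
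\]

Let $f$ be $\widehat f$ or $f^*$, and let $i>\nu$. The bounded linear functional $y\mapsto\E_W[f(X_i)W(y)]$ is determined by the regressors and $Y_1,\dots,Y_\nu$. Given these, $\varepsilon_i$ has mean zero. Hence $\E[f(X_i)W(\varepsilon_i)]=0$, and completing squares gives
\[
\E\,\frac1\nu\sum_{i=\nu+1}^{2\nu}\big(\widehat f(X_i)-W(m(X_i))\big)^2\le\E\,\frac1\nu\sum_{i=1}^{2\nu}\big(f^*(X_i)-W(m(X_i))\big)^2+Cn^{-1/16}.
\]
By Lemma \ref{net}, the right side is at most $C\delta_n(m)e_n(P_X)+Cn^{-1/16}$. Here we use that $m$ is $1$-Lipschitz, that $\pi$ moves points by at most $1/n$, and that the expected quantization error of an empirical measure is at most $e_n(P_X)$.

By exchangeability of the last $\nu$ regressors, the left side equals $\E(\widehat f(X)-W(m(X)))^2$. Finally, for every unit vector $y$,
\[
\langle\widehat m(X)-m(X),y\rangle=\E_W\big[(\widehat f(X)-W(m(X)))\,W(y)\big].
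\]
Cauchy--Schwarz gives $\|\widehat m(X)-m(X)\|^2\le\E_W(\widehat f(X)-W(m(X)))^2$.
\end{proof}

\section{Lower bounds and proof of the main result}\label{s6}

All the lower bounds of this section hold with $\varepsilon=0$, and they rest on one observation. Let $X$ be uniform on $x_1,\dots,x_{2n}$. Suppose that, for each $\xi\in\{-1,1\}^{2n}$, the class contains a map with $m_\xi(x_i)=\xi_iv_i$, where the $v_i$ are fixed vectors of norm $v$. A new regressor is absent from the sample with probability $(1-1/(2n))^n\ge1/2$. Under independent uniform signs, every predictor therefore has average risk at least
\begin{equation}\label{bayes}
v^2/2 .
\end{equation}

\begin{lemma}\label{wrinkle}
Let $d\ge2$ and $0<\lambda\le\Lambda\le1$. Suppose that $\mathcal C$ contains every map satisfying (ii)--(iii) whose derivative everywhere has rank at most $d$, $s_1\le\Lambda$ and $s_3\le\lambda$. Then, for an absolute constant $c>0$,
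\[
R_n(\mathcal C,a)\ge c\,\lambda\Lambda\,d^{-a}n^{-2/d},\qquad R_n(\mathcal U,a)\ge c\,d^{-a}n^{-2/d}.
\]
\end{lemma}

\begin{proof}
Let $V\subset\HH$ have dimension $d$, and let $e_1\in V$ be a unit vector. Put $h=\frac12d^{-a/2}(2n)^{-1/d}$. By a volume comparison, the ball of radius $d^{-a/2}$ in $V$ contains $2n$ points $x_i$ at mutual distances at least $2h$. The uniform law on them satisfies (i) and (iv).

Fix a smooth $\chi$ that equals one near zero and vanishes on $[1/2,\infty)$. The function $\psi(x)=\chi(\|x\|^2/h^2)$ on $V$ satisfies $\|\nabla\psi\|\le C/h$ and $\|D^2\psi\|\le C/h^2$. We add an oscillation in one direction, as in Nash's corrugations \cite{Nash}:
\[
\phi(x)=c_0\lambda h^2\,\psi(x)\sin(\omega\langle x,e_1\rangle),\qquad\omega=h^{-1}\sqrt{\Lambda/\lambda}.
\]
The Hessian of $\phi$ is the sum of a multiple of $D^2\psi$, of norm at most $Cc_0\lambda$, and an operator $e_1\otimes u+u\otimes e_1$, of norm at most $Cc_0\Lambda$. The second term has rank at most two. The translates of $\phi$ by the $x_i$ have disjoint supports. For small $c_0$, therefore,
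\[
m_\xi(x)=\sum_i\xi_i\nabla\phi(P_Vx-x_i)
\]
belongs to $\mathcal C$. It satisfies $m_\xi(x_i)=\xi_ic_0h\sqrt{\lambda\Lambda}\,e_1$, so (\ref{bayes}) gives the first bound. For the second, use $m_\xi(x)=c_0h\sum_i\xi_i\psi(P_Vx-x_i)\,e_1\in\mathcal U$.
\end{proof}

\begin{lemma}\label{schatten}
For every $p>1$, $\inf_nR_n(\cS_p,0)>0$.
\end{lemma}

\begin{proof}
We use the smooth cutoff available in $\ell^q$ for even $q$; see \cite{BoF}. Choose an even $q$ with $(q-2)p\ge q$. Let $u_j=\langle x,e_j\rangle$, for orthonormal $e_1,\dots,e_{2n}$, and put
\[
S=\sum_ju_j^q,\qquad T=\sum_j\xi_ju_j^q,\qquad F_\xi=\chi(S)\,T,
\]
where now $\chi$ is smooth, equals one on $[0,2]$, and vanishes on $[3,\infty)$.

On $\{S\le3\}$, the quantities $|T|$, $\|\nabla S\|$ and $\|\nabla T\|$ are bounded in terms of $q$ only. There, $D^2F_\xi$ is the sum of an operator of rank at most two and bounded norm, and a diagonal operator with entries bounded by $C_qu_j^{q-2}$. Since
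\[
\sum_j|u_j|^{(q-2)p}\le C_p\,S\le3C_p,
\]
we have $\|D^2F_\xi\|_{S_p}\le C_p'$ on all of $\HH$, uniformly in $n$. Thus $\nabla F_\xi/C_p'\in\cS_p$. Finally, $\nabla F_\xi(e_j)=q\xi_je_j$, and (\ref{bayes}) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (b) is Lemma \ref{schatten}. Part (e) is Lemma \ref{wrinkle} with $d=\lceil\log n\rceil$. The other lower bounds follow from Lemma \ref{wrinkle} with these choices:
\[
\begin{array}{c|ccc}
\text{class}&d&\Lambda&\lambda\\\hline
\cS_p&\lceil\log n\rceil&4^{-1/p}&(2d)^{-1/p}\\
\cS^{\exp}&\lceil\sqrt{\log n}\,\rceil&1/(4e)&e^{-d}/(2d)\\
\cS^{(r)}&r&1/r&1/r
\end{array}
\]

The upper bounds in (c) and (d) follow from Theorem \ref{upper} and $e_n(P_X)\le1$, taking $k=\lceil\sqrt{\log n}\,\rceil$ and $k=r$, respectively.

For (a), let $m\in\cS_p$ with $p\le1$. Then $m\in\cS_1$ and $s_j(Dm(x))\le j^{-1/p}$, so $\tau_k(m)\le k^{1-1/p}$. We also have
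\begin{equation}\label{quant}
e_n(P_X)\le k^{-a}+6M^{-1/k}.
\end{equation}
To see this, put $\eta^2=3M^{-1/k}$; we may assume $\eta\le1$. The ball of radius $1/\eta$ in $V_k$ has an $\eta$-net that contains zero and has at most $(3/\eta^2)^k=M$ points. Since $\E[\|X\|^2\mathbf 1\{\|X\|>1/\eta\}]\le\eta^2$, this net gives (\ref{quant}).

Take $k=\lfloor c'\log n/\log\log n\rfloor$, with $c'=c'(a,p)$ small. Then $\delta_n(m)\le Ck^{-1/p}$ and $e_n(P_X)\le Ck^{-a}$, and Theorem \ref{upper} gives the upper bound. The last assertion of (a) is Proposition \ref{hash}.
\end{proof}

\begin{remark}\label{global}
It is not enough to impose the spectral bound on a ball that contains the regressor. Let $\chi$ vanish on $(-\infty,3/4]$, with $|\chi''|\le1$ and $\chi'(1)\ne0$. On the unit ball, the Hessian of $\sum_{j\le2n}\xi_j\chi(\langle x,e_j\rangle)$ has rank and norm at most one. Its gradient at $e_j$ is $\xi_j\chi'(1)e_j$, so (\ref{bayes}) excludes uniform consistency.
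\end{remark}

\section{Extrinsic curve regression in manifolds from time-correlated data}\label{s7}

Let $\mathcal M$ be a compact connected Riemannian manifold, $\mathbb T$ a compact interval, and $\mu:\mathbb T\to\mathcal M$ a known continuous base curve. Take $\HH$ to be the space of square-integrable vector fields along $\mu$. Let $(X_s,Y_s)$, $s\in\mathbb Z$, be $\mathcal M$-valued random curves whose values at each $t$ avoid the cut locus of $\mu(t)$. Write $LX_s(t)=\log_{\mu(t)}X_s(t)$, and define $LY_s$ in the same way. We assume:
\begin{itemize}
\item[(v)] The process is strictly stationary, with $\beta$-mixing coefficients $\beta(l)\le C_0l^{-\theta}$ for a known $\theta>0$. The pair $(LX_0,LY_0)$ satisfies the equation and moment bounds in (i), with $m\in\cS_1$.
\end{itemize}

From $n$ consecutive pairs, keep $n'=\lfloor n^{\theta/(2+2\theta)}\rfloor$ pairs at spacing $l=\lfloor n/n'\rfloor$, and compute (\ref{pred}) from their logarithms. Let $\Pi_t$ be the projection onto the ball of radius $\mathrm{diam}\,\mathcal M$ in the tangent space at $\mu(t)$. Following the extrinsic approach of \cite{RT}, put
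\[
\widehat Y(x)(t)=\exp_{\mu(t)}\big(\Pi_t[\widehat m(Lx)(t)]\big).
\]

\begin{proposition}\label{manifold}
Assume (v) and $n'\ge2$. For a copy $X$ of $X_0$ that is independent of the data,
\[
\E\int_{\mathbb T}d_{\mathcal M}^2\Big(\widehat Y(X)(t),\,\exp_{\mu(t)}[m(LX)(t)]\Big)dt\le C\,\delta_{n'}(m)\,e_{n'}(P_{LX_0})+C(n')^{-1/16},
\]
where $C$ depends only on $\mathcal M$, $\mathbb T$, $C_0$ and $\theta$.
\end{proposition}

\begin{proof}
By compactness, the exponential maps are uniformly Lipschitz on the tangent balls of radius $\mathrm{diam}\,\mathcal M$. The conditional mean $m(LX)(t)$ lies in that ball for almost every $t$, by convexity. The integral is therefore at most $C\|\widehat m(LX)-m(LX)\|^2$. For independent data, Theorem \ref{upper} now gives the result.

The law of the retained pairs is within $n'\beta(l)\le Cn^{-\theta/2}\le C/n'$ of the product law in total variation \cite{Yu}. Since the integral is bounded, dependence adds at most $C/n'$.
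\end{proof}

\section{Final comments}\label{s8}

\subsection{Contribution and open research lines}
Theorem \ref{main} determines what a spectral bound on the whole space provides. Symmetry cannot be dropped. For consistency uniformly over regressor laws, compactness and even a Hilbert--Schmidt bound are insufficient, whereas a trace bound suffices.

Some gaps remain. The bounds in part (a) differ by a power of $\log\log n$, except when $p=1$ and $a=0$. In part (d), the exponent is determined only up to an absolute factor, and the constant $400$ has not been optimized. The rate for $p>1$ and $a>0$ is not determined here.

\subsection{Tuning parameters and computation}
The predictor of Proposition \ref{hash} requires only $O(\log n)$ random projections of each curve. The predictor (\ref{pred}) adapts to the spectral decay and to the regressor law, but it searches a very large finite set. We do not know whether its faster rates can be attained in polynomial time.

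\subsection{The effect of time correlation}
Since $\log n'$ is comparable to $\log n$, the upper bounds given by Theorem \ref{upper} for $\cS_p$ and $\cS^{\exp}$ keep their form under polynomial mixing. The bound for $\cS^{(r)}$ remains polynomial, with a smaller exponent. Estimation of the base curve has not been addressed.

\appendix
\section{A common unknown system of eigenfunctions}\label{app}

The extrinsic predictor of \cite{RT} diagonalizes the derivative in a basis that does not depend on the point. This leads to a much smaller model, even when the basis is unknown.

\begin{proposition}
Assume (i), with $\|X\|\le1$ and $\|Y\|\le3$. Over the maps $m\in\cS_1$ whose derivatives at different points commute, the minimax risk lies between $cn^{-1/2}$ and $Cn^{-1/2}\log n$, for $n\ge2$.
\end{proposition}

\begin{proof}
Commuting compact self-adjoint operators have a common orthonormal eigenbasis $(\phi_j)$. The gradient of $\langle m,\phi_j\rangle$ is everywhere parallel to $\phi_j$. Hence
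\[
m(x)=m(0)+\sum_j\lambda_jf_j(\langle x,\phi_j\rangle)\phi_j,
\]
where $\lambda_j=\sup_x\|Dm(x)\phi_j\|$, and each $f_j$ is $1$-Lipschitz with $f_j(0)=0$. Any finite set of coordinates of $x$ can be chosen freely, so the trace bound gives $\sum_j\lambda_j\le1$.

Consider the functions $1$, $\langle y,u\rangle$ and $f(\langle x,u\rangle)$, with $\|u\|\le1$ and $f$ a $1$-Lipschitz function vanishing at zero. The loss $\|m(x)\|^2-2\langle m(x),y\rangle$ is a combination of products of two of them, with coefficients of bounded $\ell^1$ norm. By polarization and the contraction principle \cite{LT}, its Rademacher average is at most $C(n^{-1/2}+\mathfrak R)$, where $\mathfrak R$ is the Rademacher average of the ridge functions $f(\langle x,u\rangle)$.

These $f$ have uniform $2^{-l}$-nets on $[-1,1]$ of size $e^{C2^l}$. Write $f$ as a sum of differences of successive net points, over $O(\log n)$ levels, with remainder at most $1/n$. A fixed difference is $2$-Lipschitz and bounded by $3\cdot2^{-l}$. By contraction, the supremum over $u$ of its normalized Rademacher sum has mean at most $Cn^{-1/2}$. By the bounded differences inequality, taking the maximum over the differences at level $l$ adds at most $C2^{-l}(2^l/n)^{1/2}$. Thus $\mathfrak R\le Cn^{-1/2}\log n$. Symmetrization gives the upper bound for a least-squares estimator that attains the minimum up to $1/n$.

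For the lower bound, let $J=\lceil\sqrt n\,\rceil$, take orthonormal $e_0,\dots,e_J$, and put
\[
u_\xi=J^{-1/2}\sum_{j=1}^J\xi_je_j,\qquad m_\xi=\tfrac12(u_\xi\otimes e_0+e_0\otimes u_\xi).
\]
These linear maps belong to the class. Let $X$ be uniform on $e_1,\dots,e_J$, and let $Y\in\{-e_0,e_0\}$ have conditional mean $m_\xi(X)$. Changing one sign changes $m_\xi$ by $J^{-2}$ in squared $L^2(P_X)$ norm. It changes the law of the sample by at most $Cn/J^2\le C$ in Kullback--Leibler divergence. Assouad's lemma \cite{Tsy} gives a risk of at least $c/J$.
\end{proof}

\end{document}
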